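\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{cite,booktabs,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\DeclareMathOperator*{\opt}{opt}

\begin{document}
\title{A Direct Proof of the Variational Characterizations of $\alpha$-Mutual Information on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study gives a single short proof of the three theorems of Kamatsuka, Kazama, and Yoshida that characterize the Sibson, Augustin--Csisz\'ar, and Lapidoth--Pfister mutual information (MI) on finite alphabets.
Each MI is the minimum of an exponential mean of R\'enyi divergences, and the first-order condition at the minimizer says that a certain explicit matrix is a reverse channel. Gibbs' variational formula shows that this channel is optimal.
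The proof starts from the definitions, allows zero probabilities, and uses no minimax theorem.
\end{abstract}

\section{Introduction}
The Shannon mutual information (MI) has several extensions of order $\alpha\in(0,1)\cup(1,\infty)$, collectively called $\alpha$-MI \cite{Verdu}.
Three of them are defined by minimizing R\'enyi divergences: the Sibson MI $I_\alpha^{\mathrm S}$ \cite{Sibson}, the Augustin--Csisz\'ar MI $I_\alpha^{\mathrm C}$ \cite{Augustin,Csiszar}, and the Lapidoth--Pfister MI $I_\alpha^{\mathrm{LP}}$ \cite{LP,TH}.
No closed form is known for the last two.
Kamatsuka \textit{et al.} \cite[Thms 1--3]{KKY} expressed all three as double optimizations and as maxima over a reverse channel, and built alternating optimization (AO) algorithms on these expressions.

The proofs in \cite{KKY} treat the three measures in turn.
They start from characterizations in terms of the Kullback--Leibler (KL) divergence due to Csisz\'ar \cite{Csiszar}, Shayevitz \cite{Shayevitz}, and Lapidoth and Pfister \cite{LP}.
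For $\alpha<1$, the reverse-channel formulae then require a minimax theorem.
For $\alpha>1$, the passage from a minimum to a maximum is contained in the quoted characterizations; the proof in \cite[Thm 1, Property 10]{LPconf}, for example, applies a minimax theorem twice.
Kamatsuka and Yoshida \cite[Lemma 3]{KY} later extended the Lapidoth--Pfister reverse-channel formula to $\alpha\in(1/2,1)$, again by a minimax theorem, and rewrote the reverse-channel objectives as power means.
Table \ref{tab:proofs} lists these routes.

The earlier work closest to our argument concerns the minimizer in the definition of $I_\alpha^{\mathrm C}$.
Augustin \cite{Augustin} and Nakibo\u{g}lu \cite[Lemma 13]{Nak} characterized it by a fixed-point equation, which Tsai \textit{et al.} \cite{Tsai} wrote in terms of a gradient.
Poltyrev \cite[Thm 3.4]{Poltyrev} obtained an equivalent of the reverse-channel formula for $I_\alpha^{\mathrm C}$; see also \cite[Lemma 18]{Nak}.
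The idea of certifying optimality by the fixed-point equation comes from this line of work. We derive the equation we need, for all three measures at once.

\begin{table}[h]
\caption{Routes to the variational characterizations}
\label{tab:proofs}
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Measure & Ingredients\\
\midrule
Sibson MI & Closed form \cite{Arimoto}; or KL characterization, and minimax for $\alpha<1$ \cite{KKY}\\
Augustin--Csisz\'ar MI & KL characterization, and minimax for $\alpha<1$ \cite{KKY}; see also \cite{Poltyrev,Nak}\\
Lapidoth--Pfister MI & KL characterization \cite{KKY}, proved by minimax for $\alpha>1$ \cite{LPconf}; minimax for $1/2<\alpha<1$ \cite{KY}\\
\midrule
All three (\textbf{This work}) & Gibbs' formula and one first-order condition\\
\bottomrule
\end{tabular}
\end{table}

For finite alphabets, we contribute the following:
\begin{itemize}
\item We prove every assertion of \cite[Thms 1--3]{KKY}, and the extension in \cite{KY}, by one argument (Theorems \ref{thm:S}--\ref{thm:main}). It needs no earlier characterization of $\alpha$-MI, no minimax theorem, and no verification of convexity. The Sibson case alone is already easy from the closed form, so the saving lies in the other two cases.
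\item As a byproduct, for $\alpha>1$ we bound the error of the reverse-channel AO algorithms for these three types of MI by a constant times $(1-1/\alpha)^k$, provided that the initial distribution has the same support as $(X,Y)$ (Section \ref{sec:AO}).
\end{itemize}

\section{Preliminaries}
Let $\mathcal X$ and $\mathcal Y$ be finite, and let $(X,Y)\sim pW$, where $p=p_X$ and $W=p_{Y|X}$.
We write $q$ for a distribution on $\mathcal Y$, $r=\{r(\cdot|y)\}_{y\in\mathcal Y}$ for a reverse channel, and $Q=Q_XQ_{Y|X}$ for a joint distribution.
The symbols $H$, $D$, and $\E^\mu$ denote entropy, KL divergence, and expectation under $\mu$.
Logarithms are natural, $\log0=-\infty$, and $0^c=\infty$ for $c<0$. Throughout,
\[
\beta:=1-1/\alpha .
\]

Terms with $p(x)W(y|x)=0$ are omitted from sums containing $W$, and $Q$ is required to vanish at such pairs. Any other $Q$ would give the value $+\infty$ in the minimizations below and $-\infty$ in the maximizations.
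We also assume that every letter of $\mathcal X$ and $\mathcal Y$ has positive probability. This loses nothing, since mass placed on a null letter can be moved to the other letters without worsening any objective below.

\begin{definition}
For $\alpha\in(0,1)\cup(1,\infty)$, let $D_\alpha(\mu\|\nu):=\frac1{\alpha-1}\log\sum_z\mu(z)^\alpha\nu(z)^{1-\alpha}$ be the R\'enyi divergence, which is nonnegative by Jensen's inequality. Define
\begin{align}
I_\alpha^{\mathrm S}(X;Y)&:=\min_q D_\alpha(pW\|pq),\\
I_\alpha^{\mathrm C}(X;Y)&:=\min_q \E^p\bigl[D_\alpha(W(\cdot|X)\|q)\bigr],\\
I_\alpha^{\mathrm{LP}}(X;Y)&:=\min_{q_X}\min_q D_\alpha(pW\|q_Xq).
\end{align}
\end{definition}

\begin{definition}
Let $\mu$ be a distribution on a finite set, and let $f$ map its support into $(-\infty,\infty]$ or into $[-\infty,\infty)$. The \textit{exponential mean of order $a$} is
\begin{align}
\M_a^\mu[f]:=\frac1a\log\E^\mu[e^{af}]\quad(a\ne0),\qquad \M_0^\mu[f]:=\E^\mu[f].
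\end{align}
\end{definition}

We use the following classical formula; see \cite{Shayevitz} and \cite[Thm 30]{vEH} for its application to $D_\alpha$.

\begin{prop}[Gibbs' variational formula]\label{prop:Gibbs}
Let $\opt$ mean $\max$ if $a>0$ and $\min$ if $a<0$. Then,
\begin{align}
\M_a^\mu[f]=\opt_{\nu\ll\mu}\Bigl\{\E^\nu[f]-\frac1aD(\nu\|\mu)\Bigr\}.\label{eq:Gibbs}
\end{align}
\end{prop}
\begin{proof}
Put $m:=\M_a^\mu[f]$. If $m$ is finite, then $\hat\nu:=\mu e^{a(f-m)}$ is a distribution, and the claim follows from
\begin{align}
\E^\nu[f]-\frac1aD(\nu\|\mu)=m-\frac1aD(\nu\|\hat\nu).\label{eq:remainder}
\end{align}
If $am=+\infty$, then $f=m$ somewhere, and if $am=-\infty$, then $f=m$ everywhere. In both cases $\nu=\mu$ is optimal and gives $m$.
\end{proof}

For $a=0$, a term $\frac1aD(\nu\|\mu)$ is understood to be deleted and replaced by the constraint $\nu=\mu$. Then \eqref{eq:Gibbs} holds trivially, with either meaning of $\opt$.

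\section{Variational Characterizations of $\alpha$-MI}
The two-variable functionals of \cite{KKY} differ only in the weight of $D(Q_X\|p)$. We therefore define
\begin{align}
F_t(Q,q)&:=\frac{\alpha}{1-\alpha}D(Q\|Q_XW)+D(Q\|Q_Xq)-\frac1tD(Q_X\|p),\label{eq:F}\\
\tilde F_t(Q,r)&:=\frac{\alpha}{1-\alpha}D(Q\|Q_XW)+\E^Q\Bigl[\log\frac{r(X|Y)}{Q_X(X)}\Bigr]-\frac1tD(Q_X\|p).\label{eq:Ft}
\end{align}
In the notation of \cite{KKY}, $t=\alpha-1$ gives $\tilde F_\alpha^{\mathrm{S3}}$, and $t=\beta$ gives $F_\alpha^{\mathrm{LP}}$ and $\tilde F_\alpha^{\mathrm{LP}}$. The value $t=0$ imposes $Q_X=p$ and gives $F_\alpha^{\mathrm C}$ and $\tilde F_\alpha^{\mathrm C}$.\footnote{The displayed definition of $\tilde F_\alpha^{\mathrm C}$ in \cite{KKY} omits the logarithm. This is a misprint, as the proof given there shows.}
The statements to be proved are as follows.

\begin{theorem}[{\cite[Thm 1]{KKY}; see also \cite{Arimoto,KIKY}}]\label{thm:S}
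For $\alpha\in(0,1)\cup(1,\infty)$,
\begin{align}
I_\alpha^{\mathrm S}(X;Y)=\max_r\frac{\alpha}{\alpha-1}\log\sum_{x,y}p(x)^{\frac1\alpha}W(y|x)r(x|y)^{1-\frac1\alpha}.\label{eq:S}
\end{align}
The same holds with $r(x|y)$ in the sum replaced by $r_\alpha(x|y):=r(x|y)^\alpha/\sum_{x'}r(x'|y)^\alpha$.
For $\alpha>1$, moreover, $I_\alpha^{\mathrm S}(X;Y)=\max_Q\max_r\tilde F_{\alpha-1}(Q,r)$.
\end{theorem}

\begin{theorem}[{\cite[Thm 2]{KKY}; see also \cite{Karakos,Poltyrev}}]\label{thm:C}
For $\alpha\in(0,1)\cup(1,\infty)$,
\begin{align}
I_\alpha^{\mathrm C}(X;Y)
&=\begin{cases}
\min_{Q_{Y|X}}\min_q F_0(pQ_{Y|X},q),&\alpha<1,\\
\max_{Q_{Y|X}}\max_r\tilde F_0(pQ_{Y|X},r),&\alpha>1
\end{cases}\\
&=H(p)+\max_r\frac{\alpha}{\alpha-1}\sum_xp(x)\log\sum_yW(y|x)r(x|y)^{1-\frac1\alpha}.\label{eq:C}
\end{align}
\end{theorem}

\begin{theorem}[{\cite[Thm 3]{KKY}, \cite[Lemma 3]{KY}}]\label{thm:LP}
For $\alpha\in(0,1)\cup(1,\infty)$,
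\begin{align}
I_\alpha^{\mathrm{LP}}(X;Y)=\begin{cases}
\min_Q\min_qF_\beta(Q,q),&\alpha<1,\\
\max_Q\max_r\tilde F_\beta(Q,r),&\alpha>1.
\end{cases}
\end{align}
For $\alpha\in(1/2,1)\cup(1,\infty)$,
\begin{align}
I_\alpha^{\mathrm{LP}}(X;Y)=\max_r\frac{2\alpha-1}{\alpha-1}\log\sum_x\Bigl(p(x)\sum_yW(y|x)r(x|y)^{1-\frac1\alpha}\Bigr)^{\frac{\alpha}{2\alpha-1}}.\label{eq:LP}
\end{align}
\end{theorem}

These are the cases $t=\alpha-1$, $t=0$, and $t=\beta$ of one statement. Put
\begin{align}
U_t(q)&:=\M_t^p[d_q],& d_q(x)&:=\M_{\alpha-1}^{W(\cdot|x)}\Bigl[\log\frac{W(\cdot|x)}{q}\Bigr]=D_\alpha(W(\cdot|x)\|q),\\
L_t(r)&:=\M_s^p[g_r],& g_r(x)&:=\M_\beta^{W(\cdot|x)}\Bigl[\log\frac{r(x|\cdot)}{p(x)}\Bigr],
\end{align}
where $s:=t/(1+t)$. We use $L_t$ only for $t>-1$, which among our three cases excludes only $t=\beta$ with $\alpha\le1/2$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)\cup(1,\infty)$ and $t\in\{\alpha-1,0,\beta\}$. Let $\opt$ mean $\min$ if $\alpha<1$ and $\max$ if $\alpha>1$.
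\begin{enumerate}
\item We have $U_t(q)=\opt_QF_t(Q,q)$ and, if $t>-1$, $L_t(r)=\opt_Q\tilde F_t(Q,r)$.
\item If $t>-1$, then $\min_qU_t(q)=\max_rL_t(r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}. The substitutions that give Theorems \ref{thm:S}--\ref{thm:LP} are in Appendix \ref{app:cases}.
\end{proof}

\begin{remark}
For fixed $Q$, the optimal choices in \eqref{eq:F} and \eqref{eq:Ft} are $q=Q_Y$ and $r=Q_{X|Y}$, and they turn the middle terms into the Shannon MI of $Q$. Thus the KL characterizations \cite[Prop 2]{KKY}, from which the earlier proof starts, follow from ours.
\end{remark}

\begin{remark}
Eq.~\eqref{eq:LP} is undefined at $\alpha=1/2$ and can fail for every $\alpha<1/2$. Let $X=Y$ be uniform on $n\ge2$ letters. The identity reverse channel gives the value $\log n$, whereas a point mass $q_X=q$ gives $I_\alpha^{\mathrm{LP}}(X;Y)\le\frac{\alpha}{1-\alpha}\log n<\log n$.
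\end{remark}

\section{AO Algorithms}\label{sec:AO}
This section records a consequence of the proof and is not needed for Theorems \ref{thm:S}--\ref{thm:main}.
For $\alpha>1$, the optimizer $\hat\nu$ in Proposition \ref{prop:Gibbs} shows that alternating maximization of $\tilde F_t$ reads
\begin{align}
r^{(k)}=Q^{(k)}_{X|Y},\qquad
Q^{(k+1)}_{Y|X}(y|x)\propto W(y|x)r^{(k)}(x|y)^\beta,\qquad
Q_X^{(k+1)}(x)\propto p(x)e^{sg_{r^{(k)}}(x)}.\label{eq:AO}
\end{align}
For $t=0$ and $t=\beta$, these are the algorithms of \cite[Props 3 and 4]{KKY}.

\begin{prop}\label{prop:rate}
Let $\alpha>1$ and $t\in\{\alpha-1,0,\beta\}$, and let $(Q^*,r^*)$ attain the maximum $I$ of $\tilde F_t$. If $Q^{(0)}$ has the same support as $pW$, then for all $k\ge0$,
\begin{align}
0\le I-\tilde F_t(Q^{(k+1)},r^{(k)})\le(1-1/\alpha)^kD(Q^*\|Q^{(0)}).
\end{align}
\end{prop}
\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

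\begin{remark}
Tracking the divergence from an optimizer is Arimoto's method \cite{Arimoto72}, and \cite{KKY} uses it to prove convergence. Tsai \textit{et al.} \cite{Tsai} observed that the latter argument gives the rate $O(1/k)$ for $I_\alpha^{\mathrm C}$. Linear rates for related fixed-point iterations appear in \cite{Tsai,Chu}.
\end{remark}

\section{Conclusion}
On finite alphabets, the variational characterizations of the Sibson, Augustin--Csisz\'ar, and Lapidoth--Pfister MI are three cases of one statement about exponential means.
Gibbs' formula gives the double optimizations and one inequality, and the gradient at the minimizer supplies the reverse channel that attains equality.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\textit{Step 1: Gibbs' formula.}
We have $D(Q\|Q_Xq)=\E^Q[\log(W/q)]+D(Q\|Q_XW)$ and $\E^Q[\log(r/Q_X)]=\E^Q[\log(r/p)]-D(Q_X\|p)$. Hence
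\begin{align}
F_t(Q,q)&=\E^Q\Bigl[\log\frac Wq\Bigr]-\frac1{\alpha-1}D(Q\|Q_XW)-\frac1tD(Q_X\|p),\\
\tilde F_t(Q,r)&=\E^Q\Bigl[\log\frac rp\Bigr]-\frac1\beta D(Q\|Q_XW)-\frac1sD(Q_X\|p)\qquad(t>-1).\label{eq:Ft2}
\end{align}
Each of $\beta$, $t$, and $s$ is zero or has the sign of $\alpha-1$.
By Proposition \ref{prop:Gibbs}, optimizing each $Q_{Y|X}(\cdot|x)$ turns the first two terms into $\E^{Q_X}[d_q]$ and $\E^{Q_X}[g_r]$, respectively. Optimizing $Q_X$ then gives $U_t(q)$ and $L_t(r)$. This proves 1).

From now on, let $t>-1$. Subtracting \eqref{eq:Ft} from \eqref{eq:F} gives
\begin{align}
F_t(Q,q)-\tilde F_t(Q,r)=D(Q\|qr)\ge0,\label{eq:gap}
\end{align}
where $qr$ is the joint distribution $q(y)r(x|y)$. By 1), $L_t(r)\le U_t(q)$ for all $q$ and $r$. It remains to find one pair with equality.

\smallskip
\textit{Step 2: The minimizer is positive.}
The function $U_t$ is continuous from the simplex to $[0,\infty]$ and finite in its interior. So it has a minimizer $q$, and $u:=U_t(q)$ is finite.
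The formula for $U_t$ extends to nonzero vectors $v\ge0$, with $U_t(cv)=U_t(v)-\log c$ for $c>0$. Therefore $q$ minimizes
\[
\Phi(v):=U_t(v)+\log\sum_yv(y)
\]
over all such vectors.

Suppose that $q(y_0)=0$, and choose $x_0$ with $W(y_0|x_0)>0$. Then $\alpha<1$, since otherwise $u=\infty$.
With $Z_x:=\sum_yW(y|x)^\alpha q(y)^{1-\alpha}$, we have
\[
U_0(q)=\frac1{\alpha-1}\sum_xp(x)\log Z_x,\qquad
U_t(q)=\frac1t\log\sum_xp(x)Z_x^\gamma\quad(t<0),
\]
where $\gamma:=t/(\alpha-1)\in\{1,1/\alpha\}$.
Raising $q(y_0)$ to a small $\varepsilon>0$ adds $W(y_0|x_0)^\alpha\varepsilon^{1-\alpha}$ to $Z_{x_0}$ and decreases no $Z_x$.
For some constant $c>0$, this lowers $U_t$ by at least $c\varepsilon^{1-\alpha}$ if $t=0$, and by at least $c\varepsilon^{-t}$ if $t<0$, because $(a+b)^\gamma\ge a^\gamma+b^\gamma$.
Both exponents are less than $1$, while the second term of $\Phi$ grows by at most $\varepsilon$. This contradicts minimality, so $q>0$.

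\smallskip
\textit{Step 3: The gradient gives the reverse channel.}
Write $d:=d_q$ and define
\begin{align}
r(x|y):=\underbrace{p(x)e^{t(d(x)-u)}}_{\partial\M_t^p[d]/\partial d(x)}\cdot
\underbrace{e^{(1-\alpha)d(x)}\Bigl(\frac{W(y|x)}{q(y)}\Bigr)^\alpha}_{-\partial d(x)/\partial q(y)}\ \ge0.\label{eq:r}
\end{align}
By the chain rule, $\sum_xr(x|y)=-\partial U_t/\partial q(y)$. This equals $1$, because the gradient of $\Phi$ vanishes at the interior minimizer $q$. Thus $r$ is a reverse channel.

Since $\alpha\beta=\alpha-1$, substituting \eqref{eq:r} into $g_r$ gives
\begin{align}
g_r(x)&=t(d(x)-u)+(1-\alpha)d(x)+\frac1\beta\log\sum_yW(y|x)^\alpha q(y)^{1-\alpha}\overset{(a)}{=}(1+t)d(x)-tu,\\
L_t(r)&=\M_s^p[(1+t)d]-tu\overset{(b)}{=}(1+t)\M_t^p[d]-tu=u,
\end{align}
where $(a)$ holds because the logarithmic term equals $\alpha d(x)$, and $(b)$ holds because $s(1+t)=t$. Hence $L_t(r)=U_t(q)$, which proves 2). \qed

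\section{Proof of Theorems \ref{thm:S}--\ref{thm:LP}}\label{app:cases}
By Theorem \ref{thm:main}, it suffices to identify $\min_qU_t(q)$ and $L_t(r)$.

The definitions give $I_\alpha^{\mathrm S}=\min_qU_{\alpha-1}(q)$ and $I_\alpha^{\mathrm C}=\min_qU_0(q)$ directly.
For $I_\alpha^{\mathrm{LP}}$ we eliminate $q_X$ as Sibson did \cite{Sibson}. If $U_\beta(q)<\infty$, then $\pi:=pe^{\beta(d_q-U_\beta(q))}$ is a distribution on $\mathcal X$, and
\begin{align}
D_\alpha(pW\|q_Xq)=\frac1{\alpha-1}\log\sum_x\bigl(p(x)e^{\beta d_q(x)}\bigr)^\alpha q_X(x)^{1-\alpha}=U_\beta(q)+D_\alpha(\pi\|q_X).
\end{align}
If $U_\beta(q)=\infty$, the left side is infinite for every $q_X$. Hence $I_\alpha^{\mathrm{LP}}=\min_qU_\beta(q)$.

Next, $L_0(r)=\E^p[g_r]$ is the objective in \eqref{eq:C}, including the term $H(p)$. For $t\ne0$,
\begin{align}
L_t(r)=\frac1s\log\sum_xp(x)^{1-s}\Bigl(\sum_yW(y|x)r(x|y)^\beta\Bigr)^{s/\beta}.
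\end{align}
For $t=\alpha-1$ we have $s=\beta$, which gives \eqref{eq:S}. The version with $r_\alpha$ follows because $r\mapsto r_\alpha$ is a bijection of the set of reverse channels.
For $t=\beta$ we have $s=\frac{\alpha-1}{2\alpha-1}$ and $1-s=s/\beta=\frac{\alpha}{2\alpha-1}$, which gives \eqref{eq:LP}.

Finally, the double minima for all $\alpha<1$ follow from part 1) of Theorem \ref{thm:main}. The double maxima for $\alpha>1$, where $t\ge0$, follow from parts 1) and 2). \qed

\section{Proof of Proposition \ref{prop:rate}}\label{app:rate}
The updates \eqref{eq:AO} preserve the support, so $D_k:=D(Q^*\|Q^{(k)})$ is finite. We have
\begin{align}
I&\overset{(a)}{\le}F_t(Q^*,Q_Y^{(k)})\overset{(b)}{=}D_k+\tilde F_t(Q^*,r^{(k)})\notag\\
&\overset{(c)}{=}D_k+L_t(r^{(k)})-\frac1\beta D(Q^*\|Q_X^*Q_{Y|X}^{(k+1)})-\frac1sD(Q_X^*\|Q_X^{(k+1)})\notag\\
&\overset{(d)}{\le}D_k+L_t(r^{(k)})-\frac1\beta D_{k+1},
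\end{align}
where $(a)$ and $(b)$ use \eqref{eq:gap}, $(c)$ applies \eqref{eq:remainder} twice to \eqref{eq:Ft2}, and $(d)$ uses the chain rule for $D$ and $0<s\le\beta$. For $t=0$, both $X$-marginals equal $p$, the last term in $(c)$ is absent, and $(d)$ is an equality.
Since $L_t(r^{(k)})=\tilde F_t(Q^{(k+1)},r^{(k)})\le I$, it follows that $D_{k+1}\le\beta D_k$. Therefore $I-L_t(r^{(k)})\le D_k\le\beta^kD_0$. \qed

\begin{thebibliography}{99}
\bibitem{Verdu} S. Verd\'u, ``$\alpha$-mutual information,'' in \emph{Proc. Inf. Theory Appl. Workshop}, 2015, pp. 1--6.
\bibitem{Sibson} R. Sibson, ``Information radius,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.}, vol. 14, pp. 149--160, 1969.
\bibitem{Augustin} U. Augustin, ``Noisy channels,'' Habilitation thesis, Universit\"at Erlangen-N\"urnberg, 1978.
\bibitem{Csiszar} I. Csisz\'ar, ``Generalized cutoff rates and R\'enyi's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 1, pp. 26--34, 1995.
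\bibitem{LP} A. Lapidoth and C. Pfister, ``Two measures of dependence,'' \emph{Entropy}, vol. 21, no. 8, art. 778, 2019.
\bibitem{TH} M. Tomamichel and M. Hayashi, ``Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, pp. 1064--1082, 2018.
\bibitem{KKY} A. Kamatsuka, K. Kazama, and T. Yoshida, ``Alternating optimization approach for computing $\alpha$-mutual information and $\alpha$-capacity,'' arXiv:2404.10950, 2024.
\bibitem{Shayevitz} O. Shayevitz, ``On R\'enyi measures and hypothesis testing,'' in \emph{Proc. IEEE ISIT}, 2011, pp. 894--898.
\bibitem{LPconf} A. Lapidoth and C. Pfister, ``Two measures of dependence,'' conference version, arXiv:1607.02330, 2016.
\bibitem{KY} A. Kamatsuka and T. Yoshida, ``Several representations of $\alpha$-mutual information and interpretations as privacy leakage measures,'' arXiv:2501.10099, 2025.
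\bibitem{Nak} B. Nakibo\u{g}lu, ``The Augustin capacity and center,'' \emph{Probl. Inf. Transm.}, vol. 55, no. 4, pp. 299--342, 2019.
\bibitem{Tsai} C.-E. Tsai, G.-R. Wang, H.-C. Cheng, and Y.-H. Li, ``Linear convergence in Hilbert's projective metric for computing Augustin information and a R\'enyi information measure,'' arXiv:2409.02640, 2024.
\bibitem{Poltyrev} G. Sh. Poltyrev, ``Random coding bounds for discrete memoryless channels,'' \emph{Probl. Inf. Transm.}, vol. 18, no. 1, 1982.
\bibitem{Arimoto} S. Arimoto, ``Information measures and capacity of order $\alpha$ for discrete memoryless channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977, pp. 41--52.
\bibitem{vEH} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 7, pp. 3797--3820, 2014.
\bibitem{KIKY} A. Kamatsuka, Y. Ishikawa, K. Kazama, and T. Yoshida, ``New algorithms for computing Sibson capacity and Arimoto capacity,'' in \emph{Proc. IEEE ISIT}, 2024.
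\bibitem{Karakos} D. Karakos, S. Khudanpur, and C. E. Priebe, ``Computation of Csisz\'ar's mutual information of order $\alpha$,'' in \emph{Proc. IEEE ISIT}, 2008, pp. 2106--2110.
\bibitem{Arimoto72} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 1, pp. 14--20, 1972.
\bibitem{Chu} C.-N. Chu, W.-F. Tseng, and Y.-H. Li, ``A linearly convergent algorithm for computing the Petz--Augustin mean,'' preprint, 2025.
\end{thebibliography}

\end{document}
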